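# ESTIMATION AFTER VARIABLE SELECTION WITHOUT SAMPLE SPLITTING FOR ULTRA-HIGH DIMENSIONAL GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Two-step methods reduce $p$ predictors to $d<n$ and fit the survivors on the same data. We study the second step in a linear model with Gaussian predictors, a fixed signal variance, and a fixed, unknown, nondegenerate error law. Suppose the model is chosen by any rule based on least squares cross-products, and the errors are non-normal with finite variance. We construct a transformation of the response that behaves like an independent replicate of the experiment. It needs a root-$n$ consistent estimate of the signal variance, which we supply when the selected model contains the true one and $d/n$ is bounded away from one. Refitting then gives the fixed-model rate, and conditionally valid intervals for coefficients that are not dominant, for every $p$ and without knowledge of the rule. With normal errors, no estimator that is ignorant of the rule can attain this rate when $p/d$ and $n/d$ diverge. If the cross-products use the ranks of the response instead, the construction works for every error law. We identify the Fisher information that selection leaves unused, and attain it by one-step M-estimation for smooth error densities and correct models of size $o(n)$. Finally, for Kendall screening of independent predictors with $d\log(p/d)\asymp n$ and $\log p=O(n^{1/4})$, we find the limit of the lightly penalized M-estimator. That estimator is inconsistent, whereas ours has rate $\sqrt{d/n}$.

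*Key words and phrases:* Fisher information, M-estimation, oracle property, post-selection inference, rank correlation, SIS.

## 1. Introduction

When predictors greatly outnumber observations, it is common to discard most of them before fitting a model. Fan and Lv (2008) proposed sure independence screening (SIS), which retains $d\asymp n/\log n$ of the $p$ predictors. Li, Peng and Zhu (2011) developed a robust version. They screened by Kendall's correlation (RSIS) and then applied M-estimation with the nonconcave penalty of Fan and Li (2001), for which they gave the rate $\sqrt{d/n}$. Li, Peng, Zhang and Zhu (2012) established sure screening for the first step.

The theory for the second step treats the retained columns as given in advance. In fact they were chosen for their agreement with the response. A union bound over models replaces $d$ by $d\log(p/d)$, which is already of order $n$ when $d\asymp n/\log n$ and $p=n^\kappa$ with $\kappa>1$. Fan, Guo and Hao (2012) showed that the resulting spurious correlation biases estimates of the error variance. Li, Peng and Zhu (2011) left open whether robust methods or least squares are more reliable in such dimensions.

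Several remedies are available. Sample splitting (Wasserman and Roeder (2009)) and randomization (Tian and Taylor (2018); Rasines and Young (2023); Leiner et al. (2025)) withhold information from the selection, so they cannot be applied once a model has been chosen from the full data. Simultaneous inference (Berk et al. (2013); Kuchibhotla et al. (2020)) allows any rule, but its intervals widen with $p$. Conditional inference (Lee and Taylor (2014); Lee et al. (2016)) is exact for normal errors. It requires an explicit description of the selection event, and its intervals can have infinite expected length (Kivaranovic and Leeb (2021)).

We show that, for Gaussian predictors, the data already contain information that the selection has not touched. Screening by Pearson correlation, stepwise regression, the LASSO, SCAD and best subset selection all see the design through cross-products. These are not sufficient statistics unless the errors are normal. For non-normal errors of finite variance, and given a root-$n$ consistent estimate of the signal variance, we recover from the remainder a second response vector. Up to a rotation and a bounded term, its errors are normal and independent of everything the rule has seen (Theorem 1). Neither $p$ nor the complexity of the rule enters the result. Normal errors are a true exception (Theorem 2), and the exception disappears if the selection uses the ranks of the response.

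After least squares selection, the unused information is $I(F)-1/\sigma^2$, where $I(F)$ and $\sigma^2$ are the Fisher information and variance of the errors (Theorem 3). Thus the classical advantage of efficient M-estimation over least squares is exactly what remains for inference. Theorem 4 treats RSIS itself, for independent predictors.

Our arguments use several known ideas. The notion of leftover Fisher information is due to Fithian, Sun and Taylor (2014). Conditioning on cross-products is the basis of rotation tests (Langsrud (2005)). Brillinger (1983) and Li and Duan (1989) showed that transforming the response preserves the regression direction under Gaussian designs. Im and Schmidt (2008) used scores orthogonal to the errors to improve least squares. To our knowledge, these ideas have not been combined to remove selection effects.

Section 2 defines the estimator and gives its properties. Section 3 treats efficiency, Section 4 treats RSIS, and Section 5 discusses limitations. All proofs are in the Appendix.

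## 2. A Replicate of the Response

### 2.1. The model and the selection rules

Consider
$$y=\mu+e,\qquad \mu=X\beta, \tag{2.1}$$
where $X$ is $n\times p$, and let $\mathcal A=\{j:\beta_j\ne0\}$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$.

We use one or both of two *scores*, each with an associated *slope*.

- The least squares score has entries $y_i-\bar y$ and slope $1$.
- The rank score has entries $\{\operatorname{rank}(y_i)-(n+1)/2\}/n$ and slope $\tfrac12n^{-3/2}\#\{(i,l):i\ne l,\ |y_i-y_l|\le n^{-1/2}\}$.

Let the columns of $\tilde u$ be the chosen scores, let $\tilde\gamma$ contain their slopes, and put
$$u=\tilde u(\tilde u^T\tilde u/n)^{-1/2},\qquad \hat\gamma=(\tilde u^T\tilde u/n)^{-1/2}\tilde\gamma .$$
The information available to the selection rule is
$$\mathcal S=\sigma(y,\ X^T\mathbf 1,\ X^Tu,\ X^TX,\ \xi), \tag{2.2}$$
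where $\xi$ is an optional randomization independent of the data.

With the least squares score, (2.2) covers all the least squares methods named above, tuned by AIC, BIC or generalized cross-validation, and any choice among their outputs. With the rank score, it covers screening by correlation with the response ranks and the rank-based LASSO of Rejchel and Bogdan (2020).

Let $M$ be the selected set and $d=|M|$. Let $\tilde X$ be $X$ with centered columns, $S_M=\tilde X_M^T\tilde X_M$, and $s_j^2=(S_M^{-1})_{jj}$. As in Berk et al. (2013), the target is
$$\beta_M=S_M^{-1}\tilde X_M^T\mu .$$
When $\mathcal A\subset M$, its entries are the true coefficients.

### 2.2. The estimator

We seek a transformation $y^*$ of the response such that $y^*-\mu$ is nearly orthogonal to
$$V_0=\operatorname{span}(\mathbf 1,u,\mu).$$
For $t\in\mathbb R$, let $h_t$ have entries $\Phi(y_i-t)$, and put
$$\hat\kappa(t)=\frac1n\sum_{i=1}^n\phi(y_i-t)-\frac1n\hat\gamma^Tu^Th_t .$$
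Choose $\hat t$, as a function of $y$, with $|\hat\kappa(\hat t)|\ge\frac12\sup_t|\hat\kappa(t)|$. Let $w$ be the residual of $h_{\hat t}/\hat\kappa(\hat t)$ after regression on $(\mathbf 1,u)$. Given an estimate $\hat v$ of the signal variance $v=\operatorname{Var}(\mu_i)$, define
$$y^*=(1-\hat v\|\hat\gamma\|^2)\,w+\hat v\,u\hat\gamma,\qquad \tilde\beta=S_M^{-1}\tilde X_M^Ty^*,\qquad \hat\tau^2=\frac{\|y^*\|^2}{n}-\hat v . \tag{2.3}$$

To estimate $v$, let $\Pi$ be the projection onto $V=\operatorname{span}(\mathbf 1,u,X_M)$, and take
$$\hat v=\frac{\hat A}{1+\hat A\|\hat\gamma\|^2},\qquad \hat A=\frac{\|w\|^2}{n}-\frac{\|(I-\Pi)w\|^2}{n-\dim V}. \tag{2.4}$$
Under our conditions, these quantities are well defined with probability tending to one.

### 2.3. Asymptotic properties

We use the following conditions.

**(C1)** The rows of $X$ are i.i.d. $N(0,\Sigma)$. The errors are i.i.d. from a nondegenerate law $F$ and independent of $X$. Both $F$ and $v=\beta^T\Sigma\beta>0$ are fixed, while $p$, $\Sigma$ and $\beta$ may depend on $n$ in any way.

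**(C2)** If the least squares score is used, $F$ has finite variance $\sigma^2$.

**(C3)** The set $M$ is $\mathcal S$-measurable and nonempty, and $(\mathbf 1,X_M)$ has full column rank.

**(C4)** If the least squares score is used, $F$ is not normal.

There is no sparsity or eigenvalue condition. With the rank score alone, (C2) and (C4) are empty, so $F$ needs neither moments nor a density.

**Theorem 1.** (Replicate property) *Suppose (C1)–(C4) hold and $\hat v=v+O_P(n^{-1/2})$. On an enlarged probability space, there are an orthogonal matrix $H$ that fixes $V_0$ pointwise and a vector $z\sim N(0,I_n)$, independent of $(HX,\mu,\mathcal S)$, such that*
$$Hy^*=\mu+\hat\tau(1+\delta_n)z+r, \tag{2.5}$$
*where $\delta_n=O_P(n^{-1/2})$, $r\in V_0$, and $\|r\|$, $\hat\tau$ and $1/\hat\tau$ are $O_P(1)$.*

*The estimator (2.4) has the required accuracy if $P(\mathcal A\subset M)\to1$ and $d\le cn$ for some $c<1$.*

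Least squares fits are unchanged by the rotation $H$. Hence (2.5) describes a new experiment on the same design, with normal errors. If $\sigma^2$ is known and $F$ has four moments, one may instead take $\hat v$ to be the sample variance of $y$ minus $\sigma^2$. The selected model then need not be correct.

For a nonzero contrast $\ell\in\mathbb R^d$, define the unit vector $b_\ell=\tilde X_MS_M^{-1}\ell/(\ell^TS_M^{-1}\ell)^{1/2}$, and put
$$T_\ell=|b_\ell^T\mu|+\|u^Tb_\ell\|.$$

**Corollary 1.** *Under (C1)–(C4) with $\hat v=v+O_P(n^{-1/2})$, the following hold.*

(i) (Rate) $\|\tilde X_M(\tilde\beta-\beta_M)\|=\hat\tau\sqrt d+O_P(1)$, *and*
$$\max_{j\in M}\frac{|\tilde\beta_j-\beta_{M,j}|}{\hat\tau s_j}\le\sqrt{2\log d}+O_P(1).$$

(ii) (Asymptotic normality) *If $\ell$ is $\mathcal S$-measurable, then*
$$\frac{\ell^T(\tilde\beta-\beta_M)}{\hat\tau(\ell^TS_M^{-1}\ell)^{1/2}}=N+O_P\Big(\frac{1+T_\ell}{\sqrt n}\Big),$$
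*where $N$ is standard normal and independent of $\mathcal S$.*

(iii) (Oracle property) *Suppose $d\to\infty$ and, with probability tending to one, $\mathcal A\subset M$ and $\min_{j\in\mathcal A}|\beta_j|/s_j\ge4\hat\tau\sqrt{\log d}$. Then $\{j\in M:|\tilde\beta_j|>2\hat\tau s_j\sqrt{\log d}\}=\mathcal A$ with probability tending to one. Any M-estimator refitted on this set then equals its oracle version.*

If the eigenvalues of $S_M/n$ are bounded below, (i) gives the rate $\sqrt{d/n}$. By (ii), the usual intervals have asymptotically correct coverage, conditionally on $\mathcal S$, whenever $T_\ell=o_P(\sqrt n)$. This excludes only contrasts that by themselves account for a fixed share of the variance of $\mu$ or $u$. For those, the error is still $O_P(1)$ standard errors. The signal condition in (iii) involves $\log d$ rather than $\log p$.

Condition (C4) cannot be removed.

**Theorem 2.** *Let $F=N(0,\sigma^2)$ and $\Sigma=I$, and use the least squares score. Let $d_0\to\infty$ with $d_0\le\min(n/2,p/4)$. There is $c=c(v,\sigma)>0$ such that the following holds for large $n$. For every estimator $T=T(X,y,M)$, there are a vector $\beta$ with $\|\beta\|^2=v$ and a rule satisfying (C3), with $\mathcal A\subset M$ and $|M|\le d_0$, for which*
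$$P\big[\|\tilde X(T-\beta)\|^2\ge c\min\{d_0\log(p/d_0),\,n\}\big]\ge\tfrac13 .$$

Like $\tilde\beta$, the estimator $T$ sees the data and the selected set but is not told the rule. It may know $v$ and $\sigma$. For every non-normal $F$ of finite variance, Corollary 1 bounds the same loss by $O_P(d_0)$.

## 3. One-step M-estimation and Efficiency

Let $G\sim N(0,v)$ and $\varepsilon\sim F$ be independent. Let $Y=G+\varepsilon$ have distribution function $F_Y$ and density $f$. Write $U=U(Y)$ for the population version of $u$, obtained by standardizing $Y$, $F_Y(Y)$, or both, and put $\gamma=E(GU)/v$.

In this section, $F$ has an absolutely continuous density with location score $\eta_e$ and Fisher information $I(F)<\infty$. Define
$$I_*=I(F)-\frac{\|\gamma\|^2}{1-v\|\gamma\|^2}. \tag{3.1}$$
For the least squares score, $I_*=I(F)-1/\sigma^2$. For the rank score, $\gamma^2=12(\int f^2)^2$.

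Let $\psi$ have a bounded, uniformly continuous derivative, with $E\psi^2(\varepsilon)<\infty$. Let $\Psi$ be the residual of $\psi(\varepsilon)$ after projection onto $(1,G,U)$. We call $\psi$ *admissible* if also $D=E\{\Psi\eta_e(\varepsilon)\}\ne0$, and we put $\tau_\psi^2=E\Psi^2/D^2$.

Use (2.4) and set $\hat\mu=\Pi y^*$. Regress the vector $\psi(y-\hat\mu)$ on $(\mathbf 1,\hat\mu,u)$. Let $\hat\Psi$ be the residual and $\hat b$ the coefficient of $\hat\mu$. The one-step M-estimator is
$$\hat\beta_\psi=S_M^{-1}\tilde X_M^Ty^{**},\qquad y^{**}=\hat\mu+\frac{\hat\Psi}{\hat D},\qquad \hat D=\frac1n\sum_{i=1}^n\psi'(y_i-\hat\mu_i)+\hat b . \tag{3.2}$$

**Theorem 3.** *Suppose (C1) and (C2) hold and $I(F)<\infty$.*

(i) (Attainment) *Suppose also that (C3) and (C4) hold, $P(\mathcal A\subset M)\to1$, and $d$ is nonrandom with $d\to\infty$ and $d/n\to0$. Let $\psi$ be admissible, and let $\ell$ be $\mathcal S$-measurable with $T_\ell=o_P\{\min(\sqrt n,n/d)\}$. Then the conditional law of*
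$$\ell^T(\hat\beta_\psi-\beta_M)/(\ell^TS_M^{-1}\ell)^{1/2}$$
*given $\mathcal S$ converges weakly, in probability, to $N(0,\tau_\psi^2)$, and $\|\hat\Psi\|^2/(n\hat D^2)$ is consistent for $\tau_\psi^2$. Moreover, $I_*>0$ and $\inf_\psi\tau_\psi^2=1/I_*$. The infimum is attained at $\psi=\eta_e$ if $\eta_e'$ is bounded and uniformly continuous.*

(ii) (Information bound) *Let $P_n$ be a model with $\Sigma=I$ and $\beta_j=0$. Let $\varphi_n$ be tests with $E_{P_n}(\varphi_n\mid\mathcal S)\le\alpha+o_P(1)$, where $0<\alpha<1$. For every $t>0$, there are alternatives satisfying (C1), with $\beta_j=t/\sqrt n$ and $\|\Sigma-I\|\to0$, at which the power is at most $\Phi\{t\sqrt{I_*}+\Phi^{-1}(\alpha)\}+o(1)$.*

Every event in $\mathcal S$ is the selection event of some rule. The level condition in (ii) is therefore the natural one when the rule is unknown.

For $t_3$ errors, $I(F)=2/3$ and $\sigma^2=3$, so $1/I_*=\sigma^2$ after least squares selection. With $\psi=\eta_e$, the intervals from (i) are then asymptotically as short as least squares intervals from a second, independent sample of $n$ responses.

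## 4. Rank Sure Independence Screening

RSIS retains the $d$ predictors with the largest $|\omega_j|$, where $\omega_j$ is proportional to
$$K(X_j)=\sum_{i<l}\operatorname{sgn}(x_{ij}-x_{lj})\operatorname{sgn}(y_i-y_l).$$
It ranks the predictors as well as the response, so it does not satisfy (C3). We treat it under two further conditions.

**(C5)** $\Sigma=I$, $d=o(n)$, $\log p=O(n^{1/4})$, and $(6/\pi)\,d\log(p/d)/n\to\theta\in(0,\infty)$. Also, $|\mathcal A|=o(d)$, and the RSIS set $M$ satisfies $P(\mathcal A\subset M)\to1$.

**(C6)** The loss $\rho$ is convex, Lipschitz, and almost surely differentiable at $\varepsilon$, with $E\rho'(\varepsilon)=0<E\rho'(\varepsilon)^2$. The penalty $p_\lambda$ is $\lambda$-Lipschitz, and $\lambda\sqrt d\to0$.

For $d=[cn/\log n]$, $p=[n^\kappa]$ with $\kappa>1$, and a fixed set of nonzero coefficients, (C5) holds with $\theta=6c(\kappa-1)/\pi$. Condition (C6) allows the Huber and absolute deviation losses.

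Let $U=\sqrt{12}\{F_Y(Y)-\frac12\}$, let $Z$ be an independent standard normal variable, and define
$$\mathcal R(\alpha,c,a)=E\big[\rho\{Y-\alpha-cG-a(\sqrt\theta\,U+Z)\}-\rho(Y)\big]. \tag{4.1}$$

**Theorem 4.** *Suppose (C1) and (C5) hold.*

(i) (Inconsistency) *Under (C6), $\mathcal R$ has a unique minimizer $(\alpha_*,c_*,a_*)$, with $c_*<1$ and $a_*>0$. Uniformly over all local minimizers $(\hat\alpha,\hat\beta)$ of*
$$\sum_{i=1}^n\rho(y_i-\alpha-x_{iM}^Tb)+n\sum_{j\in M}p_\lambda(|b_j|),$$
*we have*
$$\|\hat\beta_{\mathcal A}-c_*\beta_{\mathcal A}\|^2+\sum_{j\in M\setminus\mathcal A}\Big\{\hat\beta_j-\frac{a_*\operatorname{sgn}(\omega_j)}{\sqrt d}\Big\}^2=o_P(1).$$

(ii) (Correction) *The estimator (2.3)–(2.4), computed with the rank score, satisfies $\|\tilde\beta-\beta_M\|=O_P(\sqrt{d/n})$.*

By (4.1), the irrelevant predictors that survive RSIS act together as one extra regressor, a noisy copy of the rank of the response. Part (i) includes the unpenalized M-estimator, which is the starting value in the algorithm of Li, Peng and Zhu (2011). It does not cover the much larger penalties of their oracle theorem. Part (ii) restores the fixed-model rate without a penalty.

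## 5. Concluding Remarks

For Gaussian designs, these results give one answer to the question of robust methods versus least squares. After an unspecified least squares search, local inference on a coefficient has only the information $I(F)-1/\sigma^2$ to work with, and a suitable robust score recovers it.

The proofs rely on Gaussian predictors. The results are not uniform in $F$, and intervals after least squares selection are long when $F$ is nearly normal. Rules that use individual rows, such as $K$-fold cross-validation, are not covered. For RSIS, we have proved a rate for independent predictors but no distribution theory.

## Appendix

Throughout, $c$ and $C$ are positive constants, and we work on events of probability tending to one. Let $P_0$ be the projection onto $V_0$, let $w_\perp=(I-P_0)w$, and let $\eta=-f'/f$. Gaussian integration by parts gives $E\{Gh(Y)\}=vEh'(Y)$ for bounded Lipschitz $h$. Hence $E(G\mid Y)=v\eta(Y)$ and $\gamma=E(\eta U)$.

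**Lemma 1.** *Assume (C1), (C2) and (C4). Then $\eta$ is not a linear combination of the components of $U$, $v\|\gamma\|^2<1$, and $\hat\gamma\to\gamma$ in probability. The Gram matrix of $(\mathbf 1,u,\mu)/\sqrt n$ has a nonsingular limit, and $\|w\|^2/n$ and $n/\|w_\perp\|^2$ are $O_P(1)$. Moreover,*
$$y^*-\mu=(1-\hat v\|\hat\gamma\|^2)w_\perp+r_0,\quad r_0\in V_0,\quad\|r_0\|=O_P(1+\sqrt n|\hat v-v|), \tag{A.1}$$
$$\frac{\|P_0w\|^2}{n}=\frac{v}{1-v\|\hat\gamma\|^2}+O_P(n^{-1/2}). \tag{A.2}$$

**Proof.** Suppose $\eta$ is such a combination. Then $f'(x)=-\{c_0+c_1x+c_2F_Y(x)\}f(x)$ on $\mathbb R$. As $f$ is a Gaussian convolution, $f$ and $F_Y$ extend to entire functions, with $|f(x)|\le Ce^{|x|^2/(2v)}$. The differential equation persists on $\mathbb C$, so $f$ has no zeros. By Hadamard's factorization theorem, $f$ is the exponential of a quadratic. Hence $Y$ is normal, $F$ is normal, and $\eta$ is unbounded. This contradicts (C4) if the least squares score is used, and the boundedness of $U$ otherwise.

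The law of $\varepsilon$ given $Y$ is equivalent to $F$, so $v_0=E\operatorname{Var}(G\mid Y)>0$. Therefore
$$v-v^2\|\gamma\|^2=E(G-v\gamma^TU)^2\ge v_0>0 .$$
Since $\|u-U(y)\|=o_P(\sqrt n)$, the assertion about the Gram matrix follows.

Next we show that
$$u^T\mu/n=v\hat\gamma+O_P(n^{-1/2}). \tag{A.3}$$
It suffices to check each raw score. The least squares case follows from the central limit theorem. For ranks, the inner product is $(2n^2)^{-1}\sum_{i\ne l}\operatorname{sgn}(y_i-y_l)\mu_i$. By the variance bound for U-statistics, this is $v\int f^2+O_P(n^{-1/2})$. The rank slope is a kernel estimate of the density of $y_1-y_2$ at zero, which is $\int f^2$. That density is smooth and even, and $f$ is bounded, so the bias and variance are both $O(n^{-1})$. This proves (A.3), and hence $\hat\gamma\to\gamma$.

The classes $\Phi(Y-t)$, $\phi(Y-t)$ and $G\Phi(Y-t)$, $t\in\mathbb R$, are of VC type with square-integrable envelopes. Their empirical means therefore converge uniformly at rate $n^{-1/2}$ (van der Vaart (1998, Chapter 19)). In particular, $\hat\kappa$ converges uniformly to
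$$\kappa(t)=E[\Phi(Y-t)\{\eta(Y)-\gamma^TU\}].$$
If $\kappa$ vanished identically, the convolution of $(\eta-\gamma^TU)f$ with $\phi$ would vanish. Taking Fourier transforms would give $\eta=\gamma^TU$, which is impossible. Thus $1/\hat\kappa(\hat t)=O_P(1)$ and $\|w\|^2=O_P(n)$. The same uniform bounds and (A.3) give
$$w^T\mu/n=v+O_P(n^{-1/2}). \tag{A.4}$$

Let $y^\circ$ be $y^*$ computed with $v$ in place of $\hat v$. By (A.3) and (A.4), the inner products of $y^\circ-\mu$ with $\mathbf 1$, $u$ and $\mu$ are $O_P(\sqrt n)$. Hence $\|P_0(y^\circ-\mu)\|=O_P(1)$, which gives (A.1).

The residual of $\mu$ on $(\mathbf 1,u)$ has squared norm $n(v-v^2\|\hat\gamma\|^2)+O_P(\sqrt n)$. As $w\perp(\mathbf 1,u)$, (A.4) gives (A.2).

Finally, let $m=E(\mu\mid y)$. Given $y$, the quantity $(y^\circ-m)^T(\mu-m)$ has mean zero and variance at most $\|y^\circ-m\|^2\max_i\operatorname{Var}(\mu_i\mid y_i)=o_P(n^2)$. Thus $\|y^\circ-\mu\|^2/n\ge v_0-o_P(1)$. By (A.1), $n/\|w_\perp\|^2=O_P(1)$. $\square$

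**Lemma 2.** *Assume (C1). Given $(\mu,e)$, draw $H$ from Haar measure on the orthogonal matrices that fix $V_0$ pointwise, independently of $(X,\xi)$. Let $\mathcal G=\sigma(HX,\mu,e,\xi)$. Then $\mathcal S\subset\mathcal G$, and $H$ is Haar distributed given $\mathcal G$. If $g\in V_0^\perp$ is a nonzero function of $(\mu,e)$, there is $z\sim N(0,I_n)$, independent of $\mathcal G$, with*
$$Hg=\|g\|\frac{(I-P_0)z}{\|(I-P_0)z\|}. \tag{A.5}$$

**Proof.** Write $X=\mu(\Sigma\beta)^T/v+X'$. The matrix $X'$ has i.i.d. centered Gaussian rows and is independent of $(\mu,e)$. Since $H\mu=\mu$, the law of $HX$ given $(\mu,e,\xi,H)$ does not depend on $H$. So $H$ is Haar distributed given $\mathcal G$.

The statistics in (2.2) are unchanged when $X$ is replaced by $HX$, so $\mathcal S\subset\mathcal G$. The vector $Hg/\|g\|$ is conditionally uniform on the unit sphere of $V_0^\perp$. To obtain $z$, multiply it by an independent chi variable with $\dim V_0^\perp$ degrees of freedom, and add an independent standard normal vector in $V_0$. $\square$

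**Proof of Theorem 1.** By (A.3) and (A.4), $\mu^Ty^*/n=v+O_P(n^{-1/2})$. With (A.1), this gives
$$\hat\tau^2=\frac{\|y^*-\mu\|^2}{n}+O_P(n^{-1/2})=(1-\hat v\|\hat\gamma\|^2)^2\frac{\|w_\perp\|^2}{n}+O_P(n^{-1/2}).$$
So $\hat\tau$ and $1/\hat\tau$ are $O_P(1)$. Apply $H$ to (A.1), and use (A.5) with $g=w_\perp$. Since $\|(I-P_0)z\|=\sqrt n+O_P(1)$ and $\|P_0z\|=O_P(1)$, we obtain (2.5).

For the last assertion, $\mathcal A\subset M$ implies $V_0\subset V$. The projection $H\Pi H^T$ onto $\operatorname{span}(\mathbf 1,u,HX_M)$ is $\mathcal G$-measurable. Thus (A.5) gives
$$\frac{\|(I-\Pi)w\|^2}{n-\dim V}=\frac{\|w_\perp\|^2}{\|(I-P_0)z\|^2}\cdot\frac{\|(I-H\Pi H^T)z\|^2}{n-\dim V}=\frac{\|w_\perp\|^2}{n}+O_P(n^{-1/2}).$$
Hence $\hat A=\|P_0w\|^2/n+O_P(n^{-1/2})$, and (A.2) gives $\hat v=v+O_P(n^{-1/2})$. $\square$

**Proof of Corollary 1.** The projection $P'$ onto the columns of $H\tilde X_M$ is $\mathcal G$-measurable and has rank $d$. Since $\|\tilde X_M(\tilde\beta-\beta_M)\|=\|P'(Hy^*-\mu)\|$ and $\|P'z\|=\sqrt d+O_P(1)$, the first claim follows.

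For an $\mathcal S$-measurable contrast,
$$\frac{\ell^T(\tilde\beta-\beta_M)}{(\ell^TS_M^{-1}\ell)^{1/2}}=\hat\tau(1+\delta_n)(Hb_\ell)^Tz+b_\ell^Tr .$$
The unit vector $Hb_\ell$ is $\mathcal G$-measurable, so $(Hb_\ell)^Tz$ is standard normal and independent of $\mathcal G$. Also $|b_\ell^Tr|\le\|r\|\|P_0b_\ell\|$, and Lemma 1 gives $\|P_0b_\ell\|=O_P(T_\ell/\sqrt n)$. This proves (ii).

A union bound over the $d$ coordinates, with $|b_\ell^Tr|\le\|r\|$, completes (i). Part (iii) follows from (i) because $\sqrt2<2<4-\sqrt2$. $\square$

**Proof of Theorem 2.** Let $k=[(d_0-1)/2]$. By Massart (2007, Lemma 4.10), there are at least $\exp\{ck\log(p/k)\}$ subsets of $\{2,\ldots,p\}$ of size $k$ whose pairwise symmetric differences have size at least $k/2$. Keep $J$ of them, $A_1,\ldots,A_J$, where
$$c\min\{d_0\log(p/d_0),n\}\le\log J\le n/50 .$$
Put $\delta^2=\min(\sigma^2/4,v)\log J/n$. Let $\beta^{(l)}$ equal $\sqrt{v-\delta^2}$ in the first coordinate, $\delta/\sqrt k$ on $A_l$, and zero elsewhere. The pairwise squared distances lie in $[\delta^2/2,2\delta^2]$.

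Since $P\{\chi^2_{n-1}\le(n-1)/2\}\le e^{-(n-1)/16}$, a union bound shows that, with probability tending to one,
$$\|\tilde X(\beta^{(l)}-\beta^{(l')})\|^2\ge(n-1)\delta^2/4\quad\text{for all }l\ne l'. \tag{A.6}$$

Draw $l$ uniformly, generate the data from $\beta^{(l)}$, and draw $l'$ from the posterior law of $l$. The pairwise Kullback–Leibler divergences are at most $n\delta^2/\sigma^2\le(\log J)/4$. Fano's inequality gives $P(l'=l)\le1/4+o(1)$.

Set $M=\{1\}\cup A_l\cup A_{l'}$. Given the data, $l$ and $l'$ are exchangeable, and $M$ is symmetric in them. Hence $\|\tilde X(T-\beta^{(l)})\|^2$ and $\|\tilde X(T-\beta^{(l')})\|^2$ have the same law. When $l\ne l'$ and (A.6) holds, at least one of them is at least $(n-1)\delta^2/16$. So the first reaches this level with probability at least $3/8-o(1)$, and the same holds conditionally on some value of $l$.

Fix that value. The rule then keeps a fixed list of variables and adds a posterior draw. For normal errors, the posterior depends only on $X^TX$ and $X^Ty$, so the rule satisfies (C3). $\square$

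**Proof of Theorem 3.** The score $\eta_e(\varepsilon)$ is orthogonal to $(1,G)$, and $E\{\eta_e(\varepsilon)\mid Y\}=\eta(Y)$. The vector $U-\gamma G$ is orthogonal to $(1,G)$, has covariance matrix $I-v\gamma\gamma^T$, and has covariance $\gamma$ with $\eta_e(\varepsilon)$. Therefore
$$\eta_e(\varepsilon)=\Psi_*+\nu^T(U-\gamma G),\qquad\nu=\frac{\gamma}{1-v\|\gamma\|^2}, \tag{A.7}$$
where $\Psi_*\perp(1,G,U)$ and $E\Psi_*^2=I_*$.

If $I_*=0$, conditioning (A.7) on $Y$ gives $(1+v\nu^T\gamma)\eta=\nu^TU$. Under (C4) this contradicts Lemma 1, so $I_*>0$. Since $D=E(\Psi\Psi_*)$, the Cauchy–Schwarz inequality gives $\tau_\psi^2\ge1/I_*$, with equality at $\psi=\eta_e$. Smooth compactly supported functions are dense in $L^2(F)$, so the infimum is $1/I_*$.

*Part (i).* Write $\Psi=\psi(\varepsilon)-c_0-bG-a^TU$. Orthogonality to $G$ gives $b=-a^T\gamma$, so $D=E\psi'(\varepsilon)+b$.

Let $V_1=V\ominus V_0$, with projection $P_1$ and dimension $d+O(1)$. By Lemma 2, given $\mathcal G$, the space $V_1$ is uniformly distributed among the subspaces of $V_0^\perp$ of that dimension. Put $\Delta=\hat\mu-\mu=\Pi(y^*-\mu)$. Theorem 1 gives $\|\Delta\|=O_P(\sqrt d)$ and $\|P_0\Delta\|=O_P(1)$. As $d=o(n)$, it follows that $\hat b\to b$, $\hat D\to D$ and $\|\hat\Psi\|^2/n\to E\Psi^2$ in probability.

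We use a standard consequence of concentration on the sphere (Milman and Schechtman (1986, Chapter 2)). A function with bounded Lipschitz constant on the unit sphere of $V_0^\perp$ is uniformly within $o_P(1)$ of its mean on the unit sphere of a uniformly distributed subspace of dimension $o(n)$. We apply this twice.

First, let $B=\operatorname{diag}\{\psi'(e_i)-E\psi'(\varepsilon)\}$. The mean of $x^TBx$ over the sphere is $o_P(1)$, so $\|P_1BP_1\|=o_P(1)$.

Second, consider the distance from $x$ to the cube $[-L/\sqrt n,L/\sqrt n]^n$. A fourth moment bound shows that its mean is at most $2/L$. Hence $P_1\Delta=\Delta'+\Delta''$, where $\|\Delta'\|_\infty\le L\|\Delta\|/\sqrt n=o_P(1)$ and $\|\Delta''\|\le3\|\Delta\|/L$. Use the uniform continuity of $\psi'$ for $\Delta'$, and its boundedness for $\Delta''+P_0\Delta$. Letting $n\to\infty$ and then $L\to\infty$ gives
$$\|\psi(e-\Delta)-\psi(e)+\operatorname{diag}\{\psi'(e_i)\}\Delta\|=o_P(\sqrt d).$$

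These two facts yield $P_1\hat\Psi=P_1\psi(e)-DP_1\Delta+o_P(\sqrt d)$ in norm. Consequently
$$P_1y^{**}=P_1\psi(e)/D+o_P(\sqrt d),\qquad\|P_1y^{**}\|^2/d\to\tau_\psi^2 , \tag{A.8}$$
where the limit uses the uniformity of $V_1$ and $\|(I-P_0)\psi(e)\|^2/n\to E\Psi^2$.

Next, $\hat\Psi$ is orthogonal to $(\mathbf 1,u,\hat\mu)$, so
$$|\mu^T\hat\Psi|=|\Delta^T\hat\Psi|\le\|P_1\Delta\|\|P_1\hat\Psi\|+\|P_0\Delta\|\|\hat\Psi\|=O_P(d+\sqrt n).$$
Thus $\|P_0(y^{**}-\mu)\|=O_P(1+d/\sqrt n)$. The condition on $T_\ell$ now gives $\|P_1b_\ell\|\to1$ and
$$b_\ell^T(y^{**}-\mu)=(HP_1b_\ell)^THP_1y^{**}+o_P(1).$$

Both $HV_1$ and $HP_1b_\ell$ are $\mathcal G$-measurable, and $y^{**}$ is a function of $(y,V)$. Condition on $\mathcal G$, and multiply $H$ on the left by an orthogonal map that acts only on $HV_1$. This preserves the law of $H$, and changes neither $V$ nor $y^{**}$. Hence $HP_1y^{**}$ is conditionally spherically symmetric in $HV_1$. As $d\to\infty$, (A.8) gives the normal limit.

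*Part (ii).* Let $G=x^T\beta$ be the signal under $P_n$. Keep the law of the predictors other than $x_j$, and set
$$x_j=\vartheta\,\nu^T\gamma\,G+N(0,1),\qquad y=c(\vartheta)G+\vartheta x_j+\varepsilon,$$
with independent noise terms. Here $c(\vartheta)=(1-\vartheta^2/v)^{1/2}-\vartheta^2\nu^T\gamma$, which keeps the signal variance equal to $v$.

This family of laws for $(G,x_j,y)$ does not depend on $n$, and it is differentiable in quadratic mean at $\vartheta=0$. By (A.7), its score is $x_j(\Psi_*+\nu^TU)$. At $\vartheta=t/\sqrt n$, the likelihood ratio $\Lambda_n$ therefore satisfies (van der Vaart (1998, Theorem 7.2))
$$\log\Lambda_n=\frac{t}{\sqrt n}\sum_{i=1}^nx_{ij}\{\Psi_{*i}+\nu^TU(y_i)\}-\frac{t^2}{2}(I_*+\|\nu\|^2)+o_P(1).$$

Under $P_n$, the column $X_j$ is standard normal and independent of $(\mu,e)$. So we may replace $U(y)$ by $u$, and the vector $\Psi_*$ by $(I-P_0)\Psi_*$. The variable $N_0=X_j^Tu\nu/\sqrt n$ is $\mathcal S$-measurable with law $N(0,\|\nu\|^2)$. By (A.5), $X_j^T(I-P_0)\Psi_*/\sqrt n=\sqrt{I_*}N+o_P(1)$, with $N$ standard normal and independent of $\mathcal S$. This is trivial if $I_*=0$. Hence
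$$\Lambda_n=\exp(tN_0-t^2\|\nu\|^2/2)\exp(t\sqrt{I_*}N-t^2I_*/2)+o_P(1).$$

The leading term has mean one and a fixed law, and $E\Lambda_n\le1$. So the approximation holds in $L^1$, and the singular part of the alternative is negligible. The Neyman–Pearson lemma, applied conditionally on $\mathcal S$, gives the bound. $\square$

For Theorem 4, let $u$ be the rank score, $d'=d-|\mathcal A|$, and $\iota=\mathbf 1_{d'}/\sqrt{d'}$. On $\{\mathcal A\subset M\}$, let $W$ have columns $\operatorname{sgn}(\omega_j)X_j$, $j\in M\setminus\mathcal A$.

**Lemma 3.** *Under (C1) and (C5), $\|W^Tw_\perp\|^2=O_P(nd)$, and*
$$W=\mathbf Z+\sqrt\theta\,u\iota^T+\Xi,\qquad\|\Xi\|_{\rm op}=o_P(\sqrt n). \tag{A.9}$$
*The matrix $\mathbf Z$ has the following property. Let a statistic of $(X_{\mathcal A},e,\mathbf Z)$ be $Cn^{-1/2}$-Lipschitz in $\mathbf Z$ for the Frobenius norm. If it converges in probability to a constant when $\mathbf Z$ is an independent standard Gaussian matrix, it does so here as well.*

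**Proof.** Condition on $(X_{\mathcal A},e)$. Let $\zeta=\sqrt{12}(\Phi-\frac12)$ and $L(x)=n^{-1/2}\sum_iu_i\zeta(x_i)$. For an inactive column, the Hájek projection of $K$ is $k_nL$, with $k_n=\sqrt{n(n^2-1)}/3$.

The remainder is a sum over pairs of bounded, completely degenerate terms. Martingale differences satisfy $\|\sum D_i\|_q^2\le(q-1)\sum\|D_i\|_q^2$ for $q\ge2$ (Rio (2009)). Two applications bound the $L^q$ norm of the remainder by $Cqn$. Taking $q=\log p$,
$$\max_{j\notin\mathcal A}|K(X_j)/k_n-L(X_j)|=O_P(n^{-1/4}). \tag{A.10}$$

We use the following result of Chen, Fang and Shao (2013, Proposition 4.6). If the $\xi_i$ are independent and centered with total variance one, then for $x\ge0$,
$$\frac{P(\sum\xi_i\ge x)}{\bar\Phi(x)}=1+O(1)(1+x^3)ge^{4x^3g},\qquad g=\sum E|\xi_i|^3e^{x|\xi_i|}. \tag{A.11}$$
The ratio tends to one uniformly for $x\le Cn^{1/8}$ if the $\xi_i$ have sub-Gaussian norms $O(\sqrt{\log n/n})$.

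Define $t$ by $p\bar\Phi(t)=2d$. Then $t\to\infty$, $t=O(n^{1/8})$, and $(3/\pi)dt^2/n\to\theta$. By (A.11) and independence, about $2d$ inactive columns have $L>t+n^{-1/6}$. By (A.10), every column of $W$ therefore has $L\ge t$.

Let $N(x)=x^Tw_\perp/\|w_\perp\|$. It is uncorrelated with $L(x)$, because $w_\perp\perp u$. The entries of $w$ and $u$ are uniformly $O_P(1)$, and those of $\mu$ are $O_P(\sqrt{\log n})$. So $\|w_\perp\|_\infty/\|w_\perp\|=O_P(\sqrt{\log n/n})$. For $0\le s\le3t$, apply (A.11) to $(\pm tL\pm sN)/\sqrt{t^2+s^2}$. For $s>3t$, use the normal tail of $N$. Together these give
$$P(|L|\ge t,\ |N|\ge s)\le C\bar\Phi(t)e^{-s^2/4}.$$
Hence $\sum_{j\notin\mathcal A}N(X_j)^2\,1\{|L(X_j)|\ge t\}$ has conditional mean $O(d)$. This proves the first assertion.

Let $Q$ be the law of $d'$ independent columns, each standard Gaussian tilted by $e^{tL}$. We have $\log Ee^{tL}=t^2/2+o(1)$. Sum over the at most $(2ep/d')^{d'}$ signed subsets of columns. For every set $\mathcal B$ of matrices,
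$$P(W\in\mathcal B,\text{ all its columns have }L\ge t)\le(Ct)^{d'}Q(\mathcal B)=e^{o(n)}Q(\mathcal B). \tag{A.12}$$

Under $Q$ the entries are independent. Write $W_{ij}=T_i(\mathbf Z_{ij})$, where $T_i$ is the increasing map that carries $N(0,1)$ to the law of $W_{ij}$ under $Q$. This defines $\mathbf Z$ as a function of $W$.

Put $\epsilon=t/\sqrt n$. The tilted density is within a factor $e^{C\epsilon}$ of $\phi$, and the derivative of $\log(\Phi/\bar\Phi)$ is bounded below. Thus $|T_i(x)-x|\le C\epsilon$. Since $E\{Z\zeta(Z)\}=\sqrt{3/\pi}$, we also have $E_QW_{ij}=\sqrt{3/\pi}\,\epsilon u_i+O(\epsilon^2)$.

It follows that $E_QW$ is within $o(\sqrt n)$ of $\sqrt\theta\,u\iota^T$ in operator norm. The matrix $W-\mathbf Z-E_QW$ has independent centered entries bounded by $C\epsilon$. Its norm is at most $C\epsilon\sqrt n$ outside a set of $Q$-probability $2e^{-n}$ (Vershynin (2018, Theorem 4.4.5)). Now (A.12) gives (A.9).

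Finally, under $Q$, a statistic of the stated kind deviates from its conditional mean by any fixed amount with probability at most $2e^{-cn}$. That conditional mean, a function of $(X_{\mathcal A},e)$, therefore converges to the same constant. Applying (A.12) again completes the proof. $\square$

**Proof of Theorem 4.** *Part (i).* Put $Z_\theta=\sqrt\theta U+Z$. By (C6), $\rho$ grows linearly in both directions. As $1$, $G$ and $Z_\theta$ are linearly independent, the convex function $\mathcal R$ is coercive.

Its gradient at $(0,1,0)$ is $(0,0,-\sqrt\theta E\{\rho'(\varepsilon)U\})$. The last entry is negative, because $E(U\mid\varepsilon)$ is strictly increasing and $\rho'(\varepsilon)$ is nondecreasing and nonconstant. Hence every minimizer has $a>0$.

Suppose there are two minimizers. Let $R=\varepsilon-\alpha+(1-c)G-aZ_\theta$ be the residual at their midpoint, and let $R'=\alpha'+c'G+a'Z_\theta$ be half the difference of their residuals. Choose $x_0$ such that $\rho$ is affine on no neighborhood of $x_0$. The support of $(\varepsilon,G,Z_\theta)$ is $\operatorname{supp}(F)\times\mathbb R^2$, and it contains a point with $R=x_0$ and $R'\ne0$. To find one, solve $R=x_0$ for $Z_\theta$, and vary $\varepsilon$ if $a'\ne0$, or $G$ otherwise. Near that point, $\rho(R+R')+\rho(R-R')>2\rho(R)$, which contradicts minimality.

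The function $\bar\rho(x)=E\rho(x-a_*Z)$ is smooth and strictly convex. The first-order condition in $c$ is
$$E\big[G\,\bar\rho'\{\varepsilon-\alpha_*+(1-c_*)G-a_*\sqrt\theta\,U(G+\varepsilon)\}\big]=0 .$$
If $c_*\ge1$, the argument of $\bar\rho'$ is strictly decreasing in $G$, and the expectation is negative. Hence $c_*<1$.

Absorb the signs into the columns of $W$. Write the coefficients as $(c\beta_{\mathcal A}+b',\ a\iota+b'')$, with $b'\perp\beta_{\mathcal A}$ and $b''\perp\iota$, and put $s^2=\|b'\|^2+\|b''\|^2$. Let $\mathcal R(\alpha,c,a,s)$ be (4.1) with an independent $N(0,s^2)$ term added to the residual. By Jensen's inequality and the strict convexity of $\bar\rho$, its unique minimizer is $(\alpha_*,c_*,a_*,0)$.

We claim that the average loss, centered by $n^{-1}\sum\rho(y_i)$, converges to this function uniformly on balls of fixed radius. By (A.9) and the Lipschitz property, we may replace $W$ by $\mathbf Z+\sqrt\theta\,U(y)\iota^T$. For independent Gaussian $\mathbf Z$, symmetrization and contraction bound the expected supremum deviation by $O(\sqrt{d/n})$. That supremum is $Cn^{-1/2}$-Lipschitz in $\mathbf Z$, so Lemma 3 proves the claim.

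Fix $\epsilon>0$, and consider the ball of radius $\epsilon$ about $(\alpha_*,c_*\beta_{\mathcal A},a_*\iota)$. On its boundary, the average loss exceeds its value at the center by some $\delta>0$ that does not depend on $n$. By convexity, moving toward the center from any point outside the ball lowers the average loss at rate at least $\delta/\epsilon$. The penalty changes at rate at most $\lambda\sqrt d\to0$. So no local minimizer lies outside the ball.

*Part (ii).* The columns of $B=(\mathbf 1,u,X_{\mathcal A},\mathbf Z+\Xi)$ span $V$. For independent Gaussian $\mathbf Z$, the least singular value of $(\mathbf 1,u,X_{\mathcal A},\mathbf Z)/\sqrt n$ has a positive limit, since $d=o(n)$ and $v\gamma^2<1$. By Lemma 3, $B$ therefore has least singular value at least $c\sqrt n$.

The decomposition of $X$ in the proof of Lemma 2 gives $\|X_{\mathcal A}^Tw_\perp\|^2=O_P(n|\mathcal A|)$. Also $(\mathbf Z+\Xi)^Tw_\perp=W^Tw_\perp$. Hence $\|B^Tw_\perp\|^2=O_P(nd)$, and $\|\Pi w_\perp\|^2=O_P(d)$.

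It follows that $\hat A=\|P_0w\|^2/n+O_P(d/n)$. By (A.2), $\hat v-v=O_P(d/n+n^{-1/2})$, and then (A.1) gives $\|\Pi(y^*-\mu)\|=O_P(\sqrt d)$.

The projection of $y^*-\mu$ onto $\operatorname{span}(\mathbf 1,X_M)$ is no longer than this. Its coordinates in the columns of $B$ include those of $\tilde\beta-\beta_M$, up to sign. Therefore $\|\tilde\beta-\beta_M\|=O_P(\sqrt{d/n})$. $\square$

## References

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* **41**, 802-837.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97-114. Wadsworth, Belmont.

Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013). From Stein identities to moderate deviations. *Ann. Probab.* **41**, 262-293.

Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. Roy. Statist. Soc. Ser. B* **74**, 37-65.

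Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Im, K. S. and Schmidt, P. (2008). More efficient estimation under non-normality when higher moments do not depend on the regressors, using residual augmented least squares. *J. Econometrics* **144**, 219-233.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *J. Amer. Statist. Assoc.* **116**, 845-857.

Kuchibhotla, A. K., Brown, L. D., Buja, A., Cai, J., George, E. I. and Zhao, L. H. (2020). Valid post-selection inference in model-free linear regression. *Ann. Statist.* **48**, 2953-2981.

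Langsrud, Ø. (2005). Rotation tests. *Statist. Comput.* **15**, 53-60.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* **44**, 907-927.

Lee, J. D. and Taylor, J. E. (2014). Exact post model selection inference for marginal screening. *Adv. Neural Inf. Process. Syst.* **27**.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* **120**, 135-146.

Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. *Ann. Statist.* **40**, 1846-1877.

Li, G., Peng, H. and Zhu, L. (2011). Nonconcave penalized M-estimation with a diverging number of parameters. *Statist. Sinica* **21**, 391-419.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009-1052.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.

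Milman, V. D. and Schechtman, G. (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, Berlin.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* **110**, 597-614.

Rejchel, W. and Bogdan, M. (2020). Rank-based Lasso: efficient methods for high-dimensional robust model selection. *J. Mach. Learn. Res.* **21**, paper 244.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22**, 146-163.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* **46**, 679-710.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* **37**, 2178-2201.
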